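\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of the Oracle Property for Interquantile Shrinkage in Spatial Quantile Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a spatial quantile autoregressive model, fusion penalties detect the ranges of quantile levels on which a slope is constant. Dong, Hou and Song (2021) state an oracle property for the fused adaptive LASSO and the fused adaptive sup-norm. We prove it by comparing the estimator with its nearest point in a small disc inside the true submodel. One subgradient inequality then gives root-$n$ consistency, exact sparsity and the limit law together. The proof covers both penalties, any fixed number of covariates and the estimated first stage, under the original tuning conditions. Its only probabilistic tools are Chebyshev's inequality and the Lindeberg theorem. The original statement needs corrections, which we supply. In particular, its covariance formula is too small by a factor of five in a Gaussian example.

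\medskip
\noindent{\it Key words:} Spatial quantile autoregression; Oracle property; Fused adaptive LASSO; Fused adaptive sup-norm; Metric projection
\end{abstract}

\section{Introduction}

Observations at neighbouring locations tend to influence one another. The spatial autoregression of Cliff and Ord (1973) describes this by using a weighted average of neighbouring responses as a regressor. Su and Yang (2007) combined that model with the regression quantiles of Koenker and Bassett (1978). The spatial lag is endogenous, and one remedy is to replace it by a fitted value, as in the two-stage quantile regression of Kim and Muller (2004).

When several quantiles are fitted, some of their slopes may coincide. Jiang, Wang and Bondell (2013) and Jiang, Bondell and Wang (2014) exploited this through the fused adaptive LASSO (FAL) and the fused adaptive sup-norm (FAS), which combine fusion (Tibshirani et al., 2005) with adaptive weights (Zou, 2006). Dong, Hou and Song (2021), cited below as DHS, carried these estimators over to the spatial model. Their main result, Theorem 2.2, is the oracle property of FAL: it identifies the vanishing slope differences and has the same limit law as an estimator that knows them in advance. Their Theorem 2.3 is the analogue for FAS.

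The usual proofs have several stages. DHS expand the loss by the identity of Knight (1998), make the expansion uniform by a convexity lemma, and obtain a rate in the manner of Fan and Li (2001). They then argue separately for sparsity and for normality, and cite Kim and Muller for the initial estimator. Ciuperca (2016) also treats rate, normality and sparsity separately. The shortest related proof we know is that of Zou and Yuan (2008, Theorem 4.1). It quotes an argmin theorem for convex processes whose limit may be infinite, and derives sparsity from the Lipschitz constant of the loss. That last step relies on squared adaptive weights. With the weights of DHS it would need $n^{1/2}\gamma_n\to\infty$ for the tuning parameter, whereas the theorem assumes $n^{1/2}\gamma_n\to0$.

Our proof replaces these stages by one comparison. We project the estimator onto a small \emph{bounded} disc in the true submodel. The projection is at distance $O_p(n^{-1/2})$ from the truth wherever the estimator may be, so the score can be linearized there with no preliminary rate. The subgradient inequality then forces the estimator to equal its projection. No expansion of the loss, convexity lemma, argmin theorem or separate sparsity argument is needed. The same comparison handles the first stage, the initial estimator and the oracle estimator.

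The ingredients have precedents. Linearization of the score (Lemma 1) is classical; see Bickel (1975) and Ruppert and Carroll (1980). Trapping a convex minimizer in a small ball around its linear approximation is the method of Pollard (1991) and Hjort and Pollard (1993). Comparison with a nearest feasible point underlies exact penalization (Clarke, 1983), and metric projections appear in Brunel's (2025) theory of constrained $M$-estimators. The closest argument is Step 5 in the proof of Theorem 3.1 of Hejn\'y, Wallin and Bogdan (2025). They apply a subgradient inequality at the projection onto a subspace, after proving consistency, a rate and weak convergence. Our observation is that projecting onto a disc makes those earlier steps unnecessary.

The theorem of DHS cannot be taken word for word. Its hypotheses as printed cannot hold, and after they are repaired its covariance formula is false. We prove the oracle property with the correct covariance. Section 2 states the result and lists the corrections, Section 3 gives a counterexample to the printed conclusions, and Section 4 concludes. The Appendix contains the complete proof.

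\section{Methodology}

\subsection{Spatial Quantile Autoregressive Model}

We observe responses $Y_i$ and covariates $X_i\in\mathbb R^p$, $i=1,\dots,n$. For a known weight matrix $W=(w_{ij})$, the spatial lag and the instruments are
\[
U_i=\sum_j w_{ij}Y_j,\qquad V_i=\Big(1,\;X_i^T,\;\sum_j w_{ij}X_j^T\Big)^T .
\]
Fix levels $0<\tau_1<\dots<\tau_K<1$. At level $\tau_k$ the coefficients of $(1,U_i,X_i^T)$ are $(\alpha_k,\lambda_k,\beta_k^T)$. Put $\beta_{k,0}=\lambda_k$. For $l=0,\dots,p$, let $d_{1,l}=\beta_{1,l}$ and $d_{k,l}=\beta_{k,l}-\beta_{k-1,l}$, $k\ge2$. The vector $\theta\in\mathbb R^m$, $m=(p+2)K$, collects all $\alpha_k$ and $d_{k,l}$, and $\theta_0$ is its true value. Define matrices $T_k$ and $H(\Pi)$ by
\[
T_k\theta=(\alpha_k,\lambda_k,\beta_k^T)^T,\qquad
H(\Pi)(\alpha,\lambda,\beta^T)^T=(\alpha,\beta^T,0_p^T)^T+\lambda\Pi .
\]
If $T_k\theta=0$ for every $k$, then $\theta=0$.

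Let $\psi_\tau(r)=\tau-I(r\le0)$ and $\rho_\tau(r)=r\psi_\tau(r)$. In the first stage, $\hat\Pi_k$ minimizes $\sum_i\rho_{\tau_k}(U_i-V_i^T\Pi)$, and $\hat U_{ki}=V_i^T\hat\Pi_k$. The second-stage regressors and loss are
\[
Z_{ki}=T_k^T(1,\hat U_{ki},X_i^T)^T,\qquad
Q_0(\theta)=\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(Y_i-Z_{ki}^T\theta).
\]
The initial estimator $\tilde\theta$ minimizes $Q_0$. Throughout, any measurable choice of a minimizer is allowed.

We condition on the covariates. If the conditions below hold for almost every realization, with nonrandom limits, the conclusions also hold unconditionally by dominated convergence. Call an array $(x_i,e_i)_{i\le n}$ \emph{regular at level $\tau$ with matrix $A$} if:
\begin{itemize}
\item[(R1)] the $x_i$ are nonrandom, $\sum_i\|x_i\|^2=O(n)$ and $\max_i\|x_i\|=o(n^{1/2})$;
\item[(R2)] $\Pr(e_i\le0)=\tau$, and $e_i$ has a density $f_i$ that is bounded and is continuous at $0$, both uniformly in $i$ and $n$;
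\item[(R3)] $n^{-1}\sum_i f_i(0)x_ix_i^T\to A$.
\end{itemize}
DHS define the estimator with estimated regressors, but their proof treats the regressors as given. We cover both readings. In each, we assume that the units fall into blocks of size at most a constant $b$, and that the collections of errors belonging to different blocks are independent. Independent units correspond to $b=1$.

\medskip
\noindent\textbf{Setting I (given regressors).} With $u_{ki}=Y_i-Z_{ki}^T\theta_0$, the array $(Z_{ki},u_{ki})$ is regular at level $\tau_k$ with matrix $\Omega_k$, and $\Omega=\sum_k\Omega_k$ is positive definite. Put
\[
S_n=n^{-1/2}\sum_{k,i}Z_{ki}\psi_{\tau_k}(u_{ki}).
\]

\noindent\textbf{Setting II (estimated regressors).} The reduced forms are
\[
U_i=V_i^T\Pi_k+v_{ki},\qquad Y_i=V_i^TM_k\theta_0+u_{ki},\qquad M_k=H(\Pi_k)T_k,
\]
where $H(\Pi_k)$ has full column rank. The arrays $(V_i,u_{ki})$ and $(V_i,v_{ki})$ are regular at level $\tau_k$ with positive definite matrices $A_k$ and $B_k$. With $\lambda_k^0$ the true value of $\lambda_k$, put
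\begin{gather*}
\xi_k=n^{-1/2}\sum_iV_i\psi_{\tau_k}(u_{ki}),\qquad
\eta_k=n^{-1/2}\sum_iV_i\psi_{\tau_k}(v_{ki}),\\
\Omega=\sum_kM_k^TA_kM_k,\qquad
S_n=\sum_kM_k^T\big(\xi_k-\lambda_k^0A_kB_k^{-1}\eta_k\big).
\end{gather*}
Here too $\Omega$ is positive definite, since $h^T\Omega h=0$ forces $T_kh=0$ for every $k$.

\subsection{Penalized Joint Spatial Quantile Estimators}

Partition the differences $\{d_{k,l}:k\ge2,\ 0\le l\le p\}$ into a family $\cG$ of groups. For FAL each difference is its own group. For FAS the differences with the same $l$ form a group. In both cases the estimator $\hat\theta$ minimizes
\begin{equation}\label{pen}
Q_0(\theta)+n\gamma_n\sum_{g\in\cG}\frac{\|\theta_g\|_\infty}{\|\tilde\theta_g\|_\infty},
\end{equation}
with the conventions $1/0=\infty$ and $\infty\cdot0=0$.

Let $\cN$ be the set of coordinates in the groups with $\theta_{0,g}=0$, and let $\cA$ be its complement. Write $\Omega_\cA$ for the principal submatrix of $\Omega$ indexed by $\cA$. The oracle estimator $\hat\theta^{\rm or}$ minimizes $Q_0$ subject to $\theta_\cN=0$.

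\begin{proposition}\label{prop}
In either setting, $n^{1/2}(\tilde\theta-\theta_0)=\Omega^{-1}S_n+o_p(1)=O_p(1)$, and
\begin{equation}\label{oracle}
n^{1/2}(\hat\theta^{\rm or}_\cA-\theta_{0,\cA})=\Omega_\cA^{-1}S_{n,\cA}+o_p(1).
\end{equation}
The sequence \eqref{oracle} has a limit law if and only if $\Var(S_{n,\cA})$ has a limit $J_\cA$. The law is then $N(0,\Sigma_\cA)$, where $\Sigma_\cA=\Omega_\cA^{-1}J_\cA\Omega_\cA^{-1}$.
\end{proposition}

\begin{theorem}\label{main}
In either setting, let $n^{1/2}\gamma_n\to0$ and $n\gamma_n\to\infty$. Then the FAL and FAS estimators have the following properties.
\begin{enumerate}
\item \textbf{Sparsity:} with probability tending to one, $\hat\theta_\cN=0$, and $\hat\theta_j\ne0$ for every $j$ with $\theta_{0,j}\neq0$. In particular,
\[
\Pr\big(\{g\in\cG:\hat\theta_g\ne0\}=\{g\in\cG:\theta_{0,g}\ne0\}\big)\to1 .
\]
\item \textbf{Asymptotic normality:} $n^{1/2}(\hat\theta_\cA-\hat\theta^{\rm or}_\cA)\stackrel{p}{\to}0$. Hence, whenever the oracle covariance $\Sigma_\cA$ of Proposition~\ref{prop} exists,
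\[
n^{1/2}(\hat\theta_\cA-\theta_{0,\cA})\stackrel{d}{\longrightarrow}N(0,\Sigma_\cA).
\]
\end{enumerate}
\end{theorem}

\subsection{Relation to the Original Statement}

The labels (A1)--(A11) refer to the conditions of DHS. We read their derivative and Lipschitz bounds as uniform over units. A density with Lipschitz constant $L$ is bounded by $L^{1/2}$, so these bounds give the smoothness required in (R2).

Setting I is the framework of their Appendix, where the $Z_{ki}$ are constants and the $Y_i$ are independent with quantiles $Z_{ki}^T\theta_0$. There (R1)--(R3) follow from (A1), (A10) and (A11), with (A10) applied to the whole regressor vector as in their variance bound.

Setting II consists of their reduced forms (2.10) and (2.12), together with (A7). Condition (A5) gives independence with $b=1$. Conditions (A2), (A5), (A6) and (A10) give (R1), and (A8)--(A9) give (R2). The matrices $A_k,B_k$ are the matrices $A_1,A_2$ of their Theorem 2.1, written as limits. DHS use their positive definiteness, but it does not follow from (A8), which says nothing about $WX$. We assume it in place of (A11).

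The following five points in the printed statement need correction.
\begin{itemize}
\item[(a)] \emph{The penalty.} Their displayed objectives have the factor $\gamma_n$, and the FAL sum starts at $l=1$. In \eqref{pen} we use the factor $n\gamma_n$ of their Appendix and the range $l\ge0$ of their Section 3.

\item[(b)] \emph{Rank.} Condition (A11) asks each $\Omega_k$ and each $\Gamma_k=\lim n^{-1}\sum_iZ_{ki}Z_{ki}^T$ to be positive definite. This is impossible for $K\ge2$, because the $Z_{ki}$ lie in the range of $T_k^T$, which has dimension $p+2<m$. Setting I asks it only of $\sum_k\Omega_k$.

\item[(c)] \emph{Independence.} Condition (A5) makes the pairs $(u_{ki},v_{ki})$ independent over $i$. But given the covariates, $U=WY$ implies $v_{ki}=\sum_jw_{ij}u_{kj}+\text{constant}$. As the $u_{kj}$ are independent and nondegenerate, $v_{ki}$ is independent of $u_{kj}$ only if $w_{ij}=0$. Thus (A5) forces $W$ to be diagonal. Our weaker block condition allows spatial interaction.

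\item[(d)] \emph{Unpenalized slopes.} Their FAL sparsity statement includes the unpenalized coordinates $d_{1,l}$. If these are nonzero, their active set is our $\cA$ and their statement is part 1 of Theorem~\ref{main}. If one of them is zero, their statement can fail (Section 3).

\item[(e)] \emph{The covariance.} Let $c_{kk'}=\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}$. In Setting I the events $\{u_{ki}\le0\}$ are nested in $k$, so for $b=1$
\[
\Var(S_n)=\sum_{k,k'}c_{kk'}\;n^{-1}\sum_iZ_{ki}Z_{k'i}^T .
\]
DHS take $J_\cA=\sum_k\tau_k(1-\tau_k)\Gamma_{k,\cA}$, which omits the terms $k\ne k'$. In Setting II it also omits the first-stage terms $\eta_k$.
\end{itemize}

\section{An Example}

Let $n$ be even and $p=1$. Pair the units, write $i'$ for the partner of $i$, and let $U_i=Y_{i'}$. This is the weight matrix in the simulations of DHS, with blocks of size two. Let all $X_i$ and $\varepsilon_i$ be independent standard normal variables, and let
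\[
Y_i=\lambda Y_{i'}+X_i+\varepsilon_i,\qquad|\lambda|<1 .
\]
Then $Y_i=(X_i+\lambda X_{i'})/(1-\lambda^2)+e_i$, where $e_i=(\varepsilon_i+\lambda\varepsilon_{i'})/(1-\lambda^2)$. Let $f$ be the density of $e_i$ and $q_k$ its $\tau_k$-quantile. Almost surely, $n^{-1}\sum_iV_iV_i^T\to I_3$ and $\max_i\|V_i\|=o(n^{1/2})$. So Setting II holds with $b=2$, $u_{ki}=e_i-q_k$, $v_{ki}=e_{i'}-q_k$ and
\[
\Pi_k=\Big(q_k,\frac{\lambda}{1-\lambda^2},\frac1{1-\lambda^2}\Big)^T,\quad
T_k\theta_0=\big((1-\lambda)q_k,\lambda,1\big)^T,\quad A_k=B_k=f(q_k)I_3 .
\]

Now take $\lambda=0$ and $K\geq2$. The conditional quantile model (2.8) of DHS holds, and so do (A1)--(A11), apart from the requirements discussed in (b) and (c). We have
\[
M_k\theta=(\alpha_k+q_k\lambda_k,\ \beta_k,\ \lambda_k)^T,\qquad
\Var(S_n)\to\sum_{k,k'}c_{kk'}M_k^TM_{k'},
\]
and the limits in (A11) are $\Gamma_k=M_k^TM_k$ and $\Omega_k=f(q_k)M_k^TM_k$. The coordinates in $\cA$ are $\alpha_1,\dots,\alpha_K,\lambda_1,\beta_1$. On these coordinates, the row and column of $\beta_1$ in each $M_k^TM_{k'}$ have a one on the diagonal and zeros elsewhere. By Theorem~\ref{main}, the limit law of $n^{1/2}(\hat\beta_1-1)$ has variance
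\[
\frac{\sum_{k,k'}c_{kk'}}{\{\sum_kf(q_k)\}^2},
\qquad\text{whereas the formula of DHS gives}\qquad
\frac{\sum_{k}c_{kk}}{\{\sum_kf(q_k)\}^2}.
\]
These differ because every $c_{kk'}$ is positive. For the nine deciles the numerators are $8.25$ and $1.65$. The first expression agrees with the composite quantile variance of Zou and Yuan (2008, Theorem 2.1).

The example also proves (d). The matrices $(c_{kk'})$ and $\sum_kM_k^TM_k$ are positive definite, and therefore so is $\Sigma_\cA$. Thus $n^{1/2}\hat\lambda_1$ has a nondegenerate normal limit, and $\Pr(\hat\lambda_1=0)\to0$ although the true value is zero.

\section{Conclusion and discussion}

The oracle property follows from two facts about the disc. Across its rim the loss has a positive outward slope, and away from the true submodel the penalty has a diverging slope. Projection onto the disc lets a single inequality use both.

As in DHS, $p$ and $K$ are fixed and the linear reduced forms are assumptions. We do not claim that they hold for an arbitrary $W$, and we do not treat dependence beyond bounded blocks. Independence enters only through variance bounds and the central limit theorem for $S_n$, so an extension to other dependence structures would have to replace only those steps.

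\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Two Lemmas}

\begin{lemma}[Linearity of the score]\label{lin}
Let $(x_i,e_i)$ be regular at level $\tau$ with matrix $A$, with errors independent across blocks of size at most $b$. For every random sequence $t_n=O_p(1)$, which may depend on the data,
\[
n^{-1/2}\sum_ix_i\psi_\tau(e_i-n^{-1/2}x_i^Tt_n)=n^{-1/2}\sum_ix_i\psi_\tau(e_i)-At_n+o_p(1).
\]
\end{lemma}

\begin{proof}
Put $z_i=n^{-1/2}x_i$, and let $C$ bound the densities and $\sum_i\|z_i\|^2$. For $\delta>0$ define
\[
R_n(t)=\sum_iz_i\{I(e_i\le z_i^Tt)-I(e_i\le0)\},\qquad
D_n(t)=\sum_i\|z_i\|\,I(|e_i-z_i^Tt|\le\delta\|z_i\|).
\]
The claim is that $R_n(t_n)=At_n+o_p(1)$. For fixed $t$, conditions (R1)--(R3) give
\[
ER_n(t)=\sum_iz_i\int_0^{z_i^Tt}f_i(s)\,ds\to At,\qquad ED_n(t)\le2C^2\delta .
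\]
In either sum the $i$th term has norm at most $\|z_i\|$ and is nonzero with probability $O(\|z_i\|)$, uniformly in $i$. Both variances are therefore $O(b\sum_i\|z_i\|^3)=o(1)$. Moreover, $\|R_n(s)-R_n(t)\|\le D_n(t)$ whenever $\|s-t\|\le\delta$. Cover the ball $\|s\|\le M$ by finitely many balls of radius $\delta$, and apply Chebyshev's inequality at their centres:
\[
\sup_{\|s\|\le M}\|R_n(s)-As\|\le(2C^2+\|A\|)\delta+o_p(1).
\]
Since $\delta$ and $M$ are arbitrary, the claim follows.
\end{proof}

In the next lemma, $(\cA,\cN)$ is any fixed partition of the coordinates, $\Omega$ is any fixed positive definite matrix, and $S_n$ is any sequence that is $O_p(1)$.

\begin{lemma}[Projection onto a disc]\label{disc}
Let $L_n$ be random convex functions with subgradients $G_n$ such that
\begin{equation}\label{score}
G_n(h_n)=\Omega h_n-S_n+o_p(1)\quad\text{for every random }h_n=O_p(1).
\end{equation}
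Let $P_n$ be random functions with values in $[0,\infty]$. Suppose that, with probability tending to one, for all $h$ and all $y$ with $y_\cN=0$ we have $P_n(y)<\infty$ and
\begin{equation}\label{slope}
P_n(h)-P_n(y)\ge\nu_n\|h_\cN\|-\mu_n\|h_\cA-y_\cA\|,
\end{equation}
where $\mu_n\stackrel p\to0$ and $\nu_n\stackrel p\to\infty$. Then any minimizer $\hat h$ of $L_n+P_n$ satisfies
\[
\Pr(\hat h_\cN=0)\to1,\qquad \hat h_\cA=\Omega_\cA^{-1}S_{n,\cA}+o_p(1).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and put $a=\Omega_\cA^{-1}S_{n,\cA}$. Let $y$ be the point nearest to $\hat h$ in the disc
\[
\mathcal D=\{h:\ h_\cN=0,\ \|h_\cA-a\|\le\epsilon\},
\]
and let $r=\hat h-y$. Then $r_\cN=\hat h_\cN$, and either $r_\cA=0$ or $y_\cA-a=\epsilon r_\cA/\|r_\cA\|$.

Since $\|y\|\le\|a\|+\epsilon=O_p(1)$, we may apply \eqref{score} at $y$. It gives
\[
G_n(y)_\cA=\Omega_\cA(y_\cA-a)+o_p(1),\qquad G_n(y)_\cN=O_p(1).
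\]
Let $\kappa>0$ be the least eigenvalue of $\Omega_\cA$. By the minimality of $\hat h$, the subgradient inequality at $y$, and \eqref{slope}, with probability tending to one,
\begin{align*}
0&\ge G_n(y)^Tr+P_n(\hat h)-P_n(y)\\
&\ge\{\kappa\epsilon-\mu_n-o_p(1)\}\,\|r_\cA\|+\{\nu_n-O_p(1)\}\,\|r_\cN\| .
\end{align*}
Both expressions in braces are positive with probability tending to one, and then $r=0$. Hence $\Pr(\hat h\in\mathcal D)\to1$ for every $\epsilon>0$, which is the assertion.
\end{proof}

Unpenalized minimization is the case $\cN=\emptyset$, $P_n=0$. Minimization subject to $h_\cN=0$ is the case $P_n(h)=\infty\cdot\|h_\cN\|$. In both we take $\mu_n=0$ and $\nu_n=\infty$.

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Each of $S_n$, $\xi_k$ and $\eta_k$ is a sum of independent centred vectors, one for each block. By (R1) and $|\psi_\tau|\le1$, the norms of these vectors have nonrandom bounds that tend to zero uniformly and whose squares have a bounded sum. So the three sequences have bounded variances, are $O_p(1)$, and satisfy Lindeberg's condition.

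Because $\psi_\tau(r)$ is a subgradient of $\rho_\tau$ at $r$, the convex function $L_n(h)=Q_0(\theta_0+n^{-1/2}h)$ has the subgradient
\[
G_n(h)=-n^{-1/2}\sum_{k,i}Z_{ki}\,\psi_{\tau_k}\big(Y_i-Z_{ki}^T\theta_0-n^{-1/2}Z_{ki}^Th\big).
\]
We check \eqref{score}. In Setting I it is Lemma~\ref{lin}, summed over $k$.

In Setting II, $\Delta_k=n^{1/2}(\hat\Pi_k-\Pi_k)$ minimizes $t\mapsto\sum_i\rho_{\tau_k}(v_{ki}-n^{-1/2}V_i^Tt)$. Lemma~\ref{lin} gives \eqref{score} for this function, with $(B_k,\eta_k)$ in place of $(\Omega,S_n)$. Hence $\Delta_k=B_k^{-1}\eta_k+o_p(1)$ by Lemma~\ref{disc}, and $\hat M_k=H(\hat\Pi_k)T_k\stackrel p\to M_k$. Since $Z_{ki}=\hat M_k^TV_i$ and $(\hat M_k-M_k)\theta_0=n^{-1/2}\lambda_k^0\Delta_k$, the argument of $\psi_{\tau_k}$ in $G_n(h)$ equals
\[
u_{ki}-n^{-1/2}V_i^T(\hat M_kh+\lambda_k^0\Delta_k).
\]
For $h_n=O_p(1)$, Lemma~\ref{lin} with $t_n=\hat M_kh_n+\lambda_k^0\Delta_k$ therefore gives
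\[
G_n(h_n)=\sum_k\hat M_k^T\{A_k(\hat M_kh_n+\lambda_k^0\Delta_k)-\xi_k\}+o_p(1)=\Omega h_n-S_n+o_p(1).
\]

Thus \eqref{score} holds in both settings, and the two expansions are the unpenalized and constrained cases of Lemma~\ref{disc}. Along any subsequence on which $\Var(S_{n,\cA})\to J$, the Lindeberg theorem shows that \eqref{oracle} tends to $N(0,\Omega_\cA^{-1}J\Omega_\cA^{-1})$. The variances are bounded and different $J$ give different laws, so the remaining assertions follow.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
The vector $\hat h=n^{1/2}(\hat\theta-\theta_0)$ minimizes $L_n+P_n$, with $L_n$ as above and
\[
P_n(h)=\sum_{g\in\cG}\omega_g\|n^{1/2}\theta_{0,g}+h_g\|_\infty,\qquad
\omega_g=\frac{n^{1/2}\gamma_n}{\|\tilde\theta_g\|_\infty}=\frac{n\gamma_n}{\|n^{1/2}\tilde\theta_g\|_\infty}.
\]
We know that $\tilde\theta=\theta_0+O_p(n^{-1/2})$. If $\theta_{0,g}\ne0$, the first expression shows that $\omega_g\stackrel p\to0$. If $\theta_{0,g}=0$, the second shows that $\omega_g\stackrel p\to\infty$. By the triangle inequality, \eqref{slope} holds with
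\[
\mu_n=\sum_{g:\,\theta_{0,g}\ne0}\omega_g,\qquad
\nu_n=m^{-1/2}\min_{g:\,\theta_{0,g}=0}\omega_g ,
\]
where an empty minimum is $\infty$. Lemma~\ref{disc} now gives $\Pr(\hat\theta_\cN=0)\to1$ and
\[
n^{1/2}(\hat\theta_\cA-\theta_{0,\cA})=\Omega_\cA^{-1}S_{n,\cA}+o_p(1).
\]
In particular $\hat\theta$ is consistent, so each nonzero coordinate of $\theta_0$ has a nonzero estimate with probability tending to one. This proves part 1. Comparison with \eqref{oracle} proves part 2.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bickel, P. J. (1975). One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.} 70, 428--434.

Brunel, V.-E. (2025). Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612.

Ciuperca, G. (2016). Adaptive fused LASSO in grouped quantile regression. arXiv:1607.05536.

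Clarke, F. H. (1983). \emph{Optimization and Nonsmooth Analysis}. Wiley.

Cliff, A. D. and Ord, J. K. (1973). \emph{Spatial Autocorrelation}. Pion.

Dong, P., Hou, J. and Song, Y. (2021). Interquantile shrinkage in spatial quantile autoregressive regression models. arXiv:2111.07067.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.

Hejn\'y, I., Wallin, J. and Bogdan, M. (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report; arXiv:1107.3806.

Jiang, L., Bondell, H. D. and Wang, H. J. (2014). Interquantile shrinkage and variable selection in quantile regression. \emph{Comput. Statist. Data Anal.} 69, 208--219.

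Jiang, L., Wang, H. J. and Bondell, H. D. (2013). Interquantile shrinkage in regression models. \emph{J. Comput. Graph. Statist.} 22, 970--986.

Kim, T.-H. and Muller, C. (2004). Two-stage quantile regression when the first stage is based on quantile regression. \emph{Econom. J.} 7, 218--231.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

Ruppert, D. and Carroll, R. J. (1980). Trimmed least squares estimation in the linear model. \emph{J. Amer. Statist. Assoc.} 75, 828--838.

Su, L. and Yang, Z. (2007). Instrumental variable quantile estimation of spatial autoregressive models. Working paper, Singapore Management University.

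Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. \emph{J. R. Stat. Soc. B} 67, 91--108.

Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 1418--1429.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Ann. Statist.} 36, 1108--1126.

\endgroup

\end{document}
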